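\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\X}{\mathcal X}
\newcommand{\Z}{\mathcal Z}
\newcommand{\D}{\mathbb D}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bt}{\mathbf t}
\newcommand{\bj}{\mathbf j}
\newcommand{\bl}{\mathbf l}
\newcommand{\bX}{\mathbf X}
\newcommand{\bbeta}{\boldsymbol\beta}
\newcommand{\bLambda}{\boldsymbol\Lambda}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}

\begin{document}

\title{\bf Sharp Convergence Rates for the Posterior Gaussian Derivative Process with Squared Exponential Correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}
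\maketitle

\begin{abstract}
Roy and Bhattacharya base a Bayesian optimization method on almost sure uniform convergence of a posterior Gaussian process and its gradient to a twice continuously differentiable objective and its gradient. On product grids of mesh $h$ they state the rates $h^{3/2}$ and $h^{1/2}$. In this article we determine the true rates for the squared exponential correlation that they use.

On a Chebyshev grid in dimension $d$, the rates improve to $o(h^2\log^d(1/h))$ and $o(h\log^d(1/h))$. For an objective of any smoothness $\alpha$, the same prior gives the rate $h^{\alpha-r}\log^d(1/h)$ for derivatives of order $r\le\min(2,\alpha)$. No grid of the same size does better, even in the power of the logarithm. On an arbitrary grid, the worst-case error of the posterior mean and its derivatives agrees at every point, up to constants, with that of polynomial interpolation. This identifies exactly the grids on which the posterior converges. All these results follow from an exact remainder formula, which we prove with Schur functions.

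We also show that the hyperparameter priors cannot be arbitrary. For entire objectives we give a sequential algorithm that finds all nondegenerate interior stationary points, with no infill condition and no derivative evaluations, at an order of convergence per stage of at least the golden ratio.
\\[2mm]
{\it Keywords:} Function optimization; Gaussian derivative process; Infill asymptotics; Lagrange interpolation; Schur function; Squared exponential correlation.
\end{abstract}

\section{Introduction}

Gaussian processes offer a Bayesian route to the optima of a function $f$ that has been evaluated at finitely many points. One conditions the process on the values and lets the stationary points of a posterior draw $g_n$ stand in for those of $f$. This succeeds only if the derivatives of $g_n$ approach those of $f$, and its accuracy is governed by the rate at which they do so.

\citet{RB}, henceforth RB, developed an optimization method along these lines. Their Theorems 2 and 3 assert that, for $f\in C^2$ and an infill design, $g_n$ and $\nabla g_n$ converge uniformly to $f$ and $\nabla f$ almost surely. For product grids of mesh $h$, their Theorems 5 and 6 give
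\begin{equation}\label{eq:RB}
\sup|g_n-f|=O(h^{3/2}),\qquad \sup|\nabla g_n-\nabla f|=O(h^{1/2}).
\end{equation}
Convergence of their algorithm to the local minima, their Theorem 10, is deduced from these statements. All their examples use the squared exponential correlation.

One hypothesis of RB has to be set aside. Their condition (A6) bounds the eigenvalues of the correlation matrices away from zero. The smallest eigenvalue is at most $1-c(\bx,\by)$ for any two distinct design points, so (A6) fails under infill whenever the correlation $c$ is continuous. The question is therefore when the conclusions hold without (A6), and at what rate.

In this article we answer that question for the squared exponential correlation on product grids. Our main result, Theorem \ref{thm:rates}, states that on a Chebyshev grid, for every $f\in C^2$, almost surely
\begin{equation}\label{eq:new}
\sup|g_n-f|=o\bigl(h^{2}\log^d(1/h)\bigr),\qquad
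\sup|\nabla g_n-\nabla f|=o\bigl(h\log^d(1/h)\bigr).
\end{equation}
For $f\in C^\alpha$ the exponents become $\alpha$ and $\alpha-1$, with no upper limit on $\alpha$ and no change of prior. The Hessian converges as soon as $\alpha>2$. Theorem \ref{thm:lower} shows that these rates, including the logarithm, are the best possible among all grids of the same size.

Both theorems rest on an exact identity. Let $S$ be the Gaussian interpolation operator of a grid and $L$ its polynomial interpolation operator. Theorem \ref{thm:multiplier} shows that
\[
Sf(\bx)=L\bigl[W(\bx,\cdot)f\bigr](\bx),\qquad W(\bx,\bx)=1,
\]
where $W$ is entire and obeys bounds that depend on neither the number nor the position of the nodes. It follows that the posterior converges for all $f\in C^2$ on precisely those grids on which polynomial interpolation does. Equally spaced grids are thus excluded. We also keep the hyperparameters bounded, and Theorem \ref{thm:conjugate} shows that some such restriction is necessary when $d\geq 2$.

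For optimization we obtain a rate for the stationary points of the draws, and exact recovery of the number of local minima. For entire objectives, which include all five examples of RB, we give a sequential algorithm whose convergence needs neither infill nor the derivatives of $f$.

Existing error bounds for the squared exponential correlation on a bounded domain mostly require $f$ to lie in the reproducing kernel Hilbert space \citep{Wendland}, which contains only entire functions. The closest work is that of \citet{Yarotsky}. He used the Harish-Chandra--Itzykson--Zuber integral to prove convergence at arbitrary nodes in one dimension, for $f$ analytic in a sufficiently large complex region. Our starting point is the Schur expansion of the same integral. Links with polynomial interpolation were known in the limit of infinite length scale \citep{DF}, and for equally spaced centers through a change of variable \citep{PD}; the latter paper exhibits the Runge phenomenon for Gaussians. On the infinite lattice $h\mathbb Z^d$, where Fourier analysis applies, \citet{HMNW} obtained algebraic rates with a logarithmic loss. We know of no earlier rate for functions of finite smoothness on a bounded domain with a Gaussian kernel of fixed width.

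For Mat\'ern correlations, the bounds of \citet{NWW}, \citet{Teckentrup} and \citet{WBG} give $h^{\alpha-r-d/2}$ in the uniform norm. For $\alpha=2$ this agrees with \eqref{eq:RB} when $d=1$, and gives no convergence of the gradient when $d\geq2$. The loss of $d/2$ can be avoided for certain kernels in the absence of a boundary \citep{HNW,Bejancu}, and for splines on regular grids \citep{deBoor}. In those results the attainable exponent is capped by the order of the kernel.

Section \ref{sec:model} describes the model. Section \ref{sec:identity} proves the remainder formula. Section \ref{sec:conv} contains the convergence theorems and their converses, and Section \ref{sec:opt} applies them to optimization. Section \ref{sec:end} concludes.

\section{The posterior Gaussian process and its derivatives}\label{sec:model}

\subsection{The objective function}

Any box can be rescaled to $\X=[-1,1]^d$, so we work on this cube. For an integer $r\geq0$, the space $C^r=C^r(\X)$ has the norm
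\[
\|u\|_r=\max_{|\bj|\le r}\ \sup_{\X}|\partial^{\bj}u|.
\]
For non-integer $\alpha>0$, $C^\alpha$ is the usual H\"older space, with norm $\|\cdot\|_\alpha$. Throughout, $r$ is an integer with $0\le r\le\alpha$. The objective $f$ is a fixed function, observed without noise.

\subsection{The data}

A \emph{grid} is a set $\bX=Z_1\times\cdots\times Z_d$, where $Z_i$ consists of $n_i\geq 1$ distinct points of $[-1,1]$, called nodes. Put $\omega_i(x)=\prod_{t\in Z_i}(x-t)$. We write $Lu$ for the polynomial, of degree less than $n_i$ in $x_i$ for each $i$, that agrees with $u$ on $\bX$. The data are the values of $f$ on $\bX$.

\subsection{The prior}

As in RB, the prior model is $g=\mu+\sigma G$. Here $\mu(\bx)=\beta_0+\sum_i\beta_ix_i$, and $G$ is a centered Gaussian process with covariance
\[
c(\bx,\by)=\exp\bigl\{-\tfrac12(\bx-\by)^T\bLambda^{-1}(\bx-\by)\bigr\},
\qquad \bLambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d).
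\]
With independent standard normal variables $\varepsilon_{\bj}$, it has the expansion
\begin{equation}\label{eq:series}
G=\sum_{\bj}\varepsilon_{\bj}e_{\bj},\qquad
e_{\bj}(\bz)=\prod_{i=1}^d\frac{z_i^{j_i}\,e^{-z_i^2/(2\lambda_i)}}{(j_i!\,\lambda_i^{j_i})^{1/2}}.
\end{equation}
Its paths are therefore entire. The following assumption is in force everywhere except in Theorem \ref{thm:conjugate}.

\begin{assumption}\label{ass}
There are constants $B<\infty$ and $\lambda_0>0$ such that $(\bbeta,\sigma,\bLambda)$ always lies in
\[
\Theta=\{|\bbeta|\le B,\ 0<\sigma\le B,\ \lambda_i\geq\lambda_0\text{ for all }i\}.
\]
\end{assumption}

The hyperparameters may be fixed, estimated by maximum likelihood within $\Theta$, or given any prior on $\Theta$ whose posterior is proper. The proofs use only that they belong to $\Theta$. In Sections \ref{sec:model}--\ref{sec:conv}, $C$ denotes a constant that depends only on $d,\alpha,r,B,\lambda_0$, unless stated otherwise.

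\subsection{Posterior draws}

Let $Su$ be the linear combination of the functions $c(\cdot,\bt)$, $\bt\in\bX$, that agrees with $u$ on $\bX$. A posterior draw is obtained by first drawing or estimating the hyperparameters, then drawing a fresh $G$ from \eqref{eq:series}, and setting
\begin{equation}\label{eq:draw}
g=Sf+(I-S)(\mu+\sigma G).
\end{equation}
This is the standard pathwise form of Gaussian conditioning. The gradient $\nabla g$ is a draw of the posterior derivative process.

For a sequence of grids we attach the index $n$ to $g,S,L,\mu,\sigma$ and $G$. Almost sure statements on deterministic grids hold for every joint law of the draws $g_n$, including independent draws.

\section{An exact relation between Gaussian and polynomial interpolation}\label{sec:identity}

\subsection{Two inequalities for Schur functions}

For a partition $\nu$, let $|\nu|$ be its size, $H_\nu$ the product of its hook lengths, and $s_\nu$ its Schur function. We use three standard facts \citep[Chapter I, Sections 3 and 5]{Macdonald}.

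\begin{itemize}
\item[(S1)] Let $V(z)=\prod_{i<j}(z_i-z_j)$ for $z=(z_1,\dots,z_n)$. If $\nu$ has at most $n$ parts and $m_i=\nu_i+n-i$, then $s_\nu(z)=\det[z_j^{m_i}]/V(z)$. This is a homogeneous symmetric polynomial of degree $|\nu|$ with nonnegative coefficients, and
\[
H_\nu\,s_\nu(1,\dots,1)=\prod_{i=1}^n\frac{m_i!}{(n-i)!}.
\]
If $\nu$ has more than $n$ parts, then $s_\nu(z)=0$.

\item[(S2)] Each $s_\nu$ is a polynomial in the power sums $p_1,p_2,\dots$. For a finite list $Y$ and $x,t\in\mathbb C$, let $s_\nu(Y;x,t)$ be its value at $p_l=\sum_{y\in Y}y^l+x^l-t^l$. Then
\[
s_\nu(Y;x,t)=\sum_{\kappa\subseteq\eta\subseteq\nu}s_\kappa(Y)\,x^{|\eta|-|\kappa|}(-t)^{|\nu|-|\eta|},
\]
where the sum is restricted to horizontal strips $\eta/\kappa$ and vertical strips $\nu/\eta$.

\item[(S3)] For fixed $\kappa$ and $l$, the sum of $1/H_\eta$ over all horizontal strips $\eta/\kappa$ of size $l$ equals $1/(l!\,H_\kappa)$. The same holds for vertical strips. This is Pieri's rule under the ring homomorphism $s_\nu\mapsto1/H_\nu$.
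\end{itemize}

Fix $R>0$ and $\xi\in[0,R]^n$. Put $\hat s_\nu=s_\nu(\xi)/s_\nu(1,\dots,1)$ if $\nu$ has at most $n$ parts, and $\hat s_\nu=0$ otherwise. The next lemma is a consequence of the monotonicity of ratios of Schur polynomials, which is due to \citet{KT}. We include a short proof.

\begin{lemma}\label{lem:mono}
If $\kappa\subseteq\nu$, then $0\le\hat s_\nu\le R^{|\nu|-|\kappa|}\hat s_\kappa$.
\end{lemma}

\begin{proof}
We may assume that $\nu$ has at most $n$ parts and, by induction, that $|\nu|=|\kappa|+1$. Let $\rho=s_\nu/s_\kappa$ on $(0,\infty)^n$.

Fix $0<z_2<\dots<z_n$ and a real number $a$. By (S1), $V(z)\{s_\nu(z)-as_\kappa(z)\}$ is a polynomial in $z_1$ with at most $n+1$ monomials. It is not identically zero, because the exponent that belongs to $\nu$ but not to $\kappa$ has a nonzero generalized Vandermonde determinant as its coefficient. By Descartes' rule it has at most $n$ positive zeros, counted with multiplicity. The factor $V$ accounts for $n-1$ of them. Hence $\rho-a$ has no multiple zero in $z_1>0$.

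Since $a$ is arbitrary, $\partial_1\rho$ does not vanish on the connected set $\{z_1>0,\ 0<z_2<\dots<z_n\}$, and has a constant sign there. By symmetry, every $\partial_j\rho$ has this sign at every point with distinct coordinates. Euler's identity $\sum_jz_j\partial_j\rho=\rho>0$ shows that the sign is positive.

By continuity, $\rho$ is nondecreasing in each variable. Thus $s_\nu(\xi)\le R\,\rho(1,\dots,1)\,s_\kappa(\xi)$ on $(0,R]^n$, and so also on $[0,R]^n$.
\end{proof}

For a finite list $Y$ of nonnegative numbers, define
\[
\tau(Y;x,t)=\sum_\nu\frac{\hat s_\nu}{H_\nu}\,s_\nu(Y;x,t),\qquad \tau(Y)=\tau(Y;0,0).
\]
Series of this kind are known as hypergeometric tau functions \citep{OS}. The shift of the power sums by $x^l-t^l$ is a familiar device in that theory. What we need is a bound that does not deteriorate with $n$ or with the length of $Y$.

\begin{lemma}\label{lem:tau}
We have $1\le\tau(Y)<\infty$. The function $\tau(Y;x,t)$ is entire in $(x,t)$, and
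\[
|\tau(Y;x,t)|\le e^{R(|x|+|t|)}\,\tau(Y).
\]
Moreover, $\tau(Y;x,0)\geq\tau(Y)$ for $x\geq0$.
\end{lemma}

\begin{proof}
Insert (S2) into the series and apply Lemma \ref{lem:mono}. The sum of the absolute values of all resulting terms is at most
\[
\sum_\kappa \hat s_\kappa\, s_\kappa(Y)\sum_{\eta}(R|x|)^{|\eta|-|\kappa|}\sum_{\nu}\frac{(R|t|)^{|\nu|-|\eta|}}{H_\nu},
\]
with the same restrictions to strips as in (S2). By (S3), the innermost sum is $e^{R|t|}/H_\eta$. A second application of (S3) shows that the whole expression equals $e^{R(|x|+|t|)}\tau(Y)$.

Now $\tau(Y;x,0)$ is the value of $\tau$ at the list $Y$ with $x$ appended, and $\tau(\emptyset)=1$. Finiteness therefore follows by induction on the length of $Y$. Absolute convergence of the power series in $(x,t)$ gives the claim that it is entire. For $t=0$ and $x\geq0$ all terms are nonnegative, which gives both lower bounds.
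\end{proof}

\subsection{The remainder formula}

\begin{theorem}\label{thm:multiplier}
For every grid and every $\bLambda$ there is an entire function $W$ on $\mathbb C^d\times\mathbb C^d$, real at real arguments, with the following properties.
\begin{itemize}
\item[(i)] $W(\bx,\bx)=1$, and $Su(\bx)=L[W(\bx,\cdot)u](\bx)$ for every function $u$ and every $\bx\in\X$.
\item[(ii)] $|W(\bx,\bt)|\le\exp\sum_i\{(|x_i|+3)^2+(|t_i|+3)^2\}/(2\lambda_i)$ for all $\bx,\bt\in\mathbb C^d$.
\item[(iii)] $W(\bx,\bt)\geq\exp(-4\sum_i1/\lambda_i)$ for $\bx\in\X$ and $\bt\in\bX$.
\end{itemize}
\end{theorem}

\begin{proof}
The operators $S$ and $L$ are tensor products of their one-dimensional versions. It suffices to treat $d=1$ and multiply the resulting functions.

Translate the interval to $[0,2]$. Let $Z=(t_1,\dots,t_n)$ be the nodes, and take $\xi_l=t_l/\lambda$ and $R=2/\lambda$. Write $Su=\sum_ju(t_j)\chi_j$ and $Lu=\sum_ju(t_j)\ell_j$. Let $Z_j^x$ be the list $Z$ with $t_j$ replaced by $x$, and let $E(z)=\det[e^{\xi_lz_i}]$.

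Since $c(x,t_l)=e^{-x^2/(2\lambda)}e^{\xi_lx}e^{-t_l^2/(2\lambda)}$, Cramer's rule gives
\[
\chi_j(x)=e^{(t_j^2-x^2)/(2\lambda)}\,\frac{E(Z_j^x)}{E(Z)},\qquad
\ell_j(x)=\frac{V(Z_j^x)}{V(Z)}.
\]
Expanding the exponentials and using the Cauchy--Binet formula and (S1), we obtain
\[
E(z)=\sum_{m_1>\dots>m_n\geq0}\frac{\det[\xi_l^{m_i}]\det[z_l^{m_i}]}{m_1!\cdots m_n!}
=\frac{V(\xi)V(z)}{\prod_i(n-i)!}\,\tau(z).
\]
Define
\[
W(x,t)=e^{(t^2-x^2)/(2\lambda)}\,\frac{\tau(Z;x,t)}{\tau(Z)}.
\]
Comparison of power sums shows that $\tau(Z;x,x)=\tau(Z)$ and $\tau(Z;x,t_j)=\tau(Z_j^x)$. Hence $W(x,x)=1$ and $\chi_j(x)=\ell_j(x)W(x,t_j)$, which is (i).

By Lemma \ref{lem:tau}, $|W(x,t)|\le\exp[\{(|x|+2)^2+(|t|+2)^2\}/(2\lambda)]$. Translating back gives (ii).

Finally, let $Y$ be $Z$ with $t_j$ deleted, and let $x\in[0,2]$. Lemma \ref{lem:tau} gives
\[
\tau(Z_j^x)\geq\tau(Y)\geq e^{-Rt_j}\tau(Z).
\]
Therefore $\lambda\log W(x,t_j)\geq t_j^2/2-2t_j-x^2/2\geq-4$, which is (iii).
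\end{proof}

\subsection{Comparison of the errors on an arbitrary grid}

For $A=S$ or $A=L$, define the pointwise worst-case error
\[
\mathcal E_{r,\alpha}(A;\bx)=\max_{|\bj|\le r}\ \sup_{\|u\|_\alpha\le1}|\partial^{\bj}(u-Au)(\bx)|.
\]
Its supremum over $\bx\in\X$, denoted by $\mathcal E_{r,\alpha}(A)$, is the norm of $I-A$ as an operator from $C^\alpha$ to $C^r$.

\begin{theorem}\label{thm:compare}
For every grid and every $\bx\in\X$,
\[
C^{-1}\mathcal E_{r,\alpha}(L;\bx)\le\mathcal E_{r,\alpha}(S;\bx)\le C\,\mathcal E_{r,\alpha}(L;\bx).
\]
\end{theorem}

\begin{proof}
By Theorem \ref{thm:multiplier}(i),
\begin{equation}\label{eq:remainder}
(u-Su)(\bx)=(I-L)[W(\by,\cdot)u](\bx)\Big|_{\by=\bx}.
\end{equation}
Differentiating along the diagonal gives
\[
\partial^{\bj}(u-Su)(\bx)=\sum_{\bl\le\bj}\binom{\bj}{\bl}\,
\partial^{\bj-\bl}(I-L)\bigl[\partial_{\by}^{\bl}W(\by,\cdot)\,u\bigr](\bx)\Big|_{\by=\bx}.
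\]
By Theorem \ref{thm:multiplier}(ii) and Cauchy's estimates, each derivative of $W$ is bounded on $\X\times\X$, uniformly over all grids and all $\lambda_i\geq\lambda_0$. Thus $\|\partial^{\bl}_{\by}W(\by,\cdot)u\|_\alpha\le C\|u\|_\alpha$, and the upper bound follows.

For the lower bound, fix a smooth function $\psi$ on $\mathbb R$ with $\psi(w)=1/w$ for $w\geq e^{-4d/\lambda_0}$. Put $\widetilde W=\psi\circ W$. The derivatives of $\widetilde W$ are again uniformly bounded on $\X\times\X$, and $\widetilde W(\bx,\bx)=1$. By Theorem \ref{thm:multiplier}(iii), $\widetilde WW=1$ on $\X\times\bX$. Hence
\[
Lu(\bx)=S[\widetilde W(\bx,\cdot)u](\bx),
\]
and the same argument applies with $S$ and $L$ interchanged.
\end{proof}

The formula also controls the random part of \eqref{eq:draw}. Let $\D=\{\bz\in\mathbb C^d:\max_i|z_i|\le7\}$ and $|u|_{\D}=\sup_{\D}|u|$.

\begin{lemma}\label{lem:entire}
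\begin{itemize}
\item[(i)] For every grid, every entire $u$, every $\bx\in\X$ and $|\bj|\le r$,
\begin{equation}\label{eq:entire}
|\partial^{\bj}(u-Su)(\bx)|\le C|u|_{\D}\sum_{i=1}^d6^{-n_i}\sum_{l=0}^r|\omega_i^{(l)}(x_i)|.
\end{equation}
In particular, $\|u-Su\|_r\le C|u|_{\D}\,2^{-\min_in_i}$.
\item[(ii)] Suppose that the $n$-th grid, which may depend on earlier draws, has at least $n$ nodes on each axis. Then almost surely, for all large $n$,
\[
|\mu_n+\sigma_nG_n|_{\D}\le n^2\qquad\text{and}\qquad \|g_n-S_nf\|_r\le Cn^22^{-n}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
The polynomial interpolant of $x\mapsto1/(z-x)$ on $Z_i$ is $\{1-\omega_i(x)/\omega_i(z)\}/(z-x)$. Cauchy's formula for $W(\bx,\cdot)u$, together with \eqref{eq:remainder}, gives
\[
(u-Su)(\bx)=\frac1{(2\pi\mathrm i)^d}\oint_{|z_1|=\dots=|z_d|=7}
\Bigl\{1-\prod_{i=1}^d\Bigl(1-\frac{\omega_i(x_i)}{\omega_i(z_i)}\Bigr)\Bigr\}
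\frac{W(\bx,\bz)u(\bz)}{\prod_i(z_i-x_i)}\,d\bz.
\]
On the contour, $|\omega_i(z_i)|\geq6^{n_i}$. Cauchy's estimate on the unit circle about $x_i$ gives $|\omega_i^{(l)}(x_i)|\le l!\,3^{n_i}$.

Expand the braces and differentiate in $\bx$. Every term contains at least one factor $\omega_i^{(l)}(x_i)/\omega_i(z_i)$ with $l\le r$. The product of its other factors is at most $C|u|_{\D}$ in modulus. This proves (i).

Taking absolute values termwise in \eqref{eq:series} shows that $\mathbb E|\mu+\sigma G|_{\D}\le C$, uniformly over $\Theta$. Markov's inequality and the Borel--Cantelli lemma give the first claim of (ii). The second follows from \eqref{eq:draw} and (i).
\end{proof}

\section{Almost sure uniform convergence and its sharp rates}\label{sec:conv}

\subsection{The grids on which the posterior converges}

\begin{theorem}\label{thm:iff}
Fix $\bLambda$, and consider any deterministic sequence of grids in which the $n$-th has at least $n$ nodes on each axis.
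\begin{itemize}
\item[(i)] Let $a_n\geq n^22^{-n}$. Then $\|g_n-f\|_r=O(a_n)$ almost surely for every $f\in C^\alpha$ if and only if $\|L_nf-f\|_r=O(a_n)$ for every $f\in C^\alpha$.
\item[(ii)] Let $\alpha$ be an integer. Then $\|g_n-f\|_r\to0$ almost surely for every $f\in C^\alpha$ if and only if $\|L_nf-f\|_r\to0$ for every $f\in C^\alpha$.
\end{itemize}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:entire}(ii), we may replace $g_n$ by $S_nf$. By the uniform boundedness principle, the two statements in (i) are equivalent to $\mathcal E_{r,\alpha}(S_n)=O(a_n)$ and $\mathcal E_{r,\alpha}(L_n)=O(a_n)$, respectively. Theorem \ref{thm:compare} then proves (i).

For integer $\alpha$, polynomials are dense in $C^\alpha$. Both schemes converge in $C^r$ for every polynomial; for $S_n$ this is Lemma \ref{lem:entire}(i). Each statement in (ii) is therefore equivalent to boundedness of the corresponding operator norms, and Theorem \ref{thm:compare} applies again.
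\end{proof}

\begin{remark}\label{rem:runge}
On equally spaced grids, the polynomial interpolants of Runge's function $1/(1+25x_1^2)$ are unbounded. Hence $\mathcal E_{0,\alpha}(S_n)$ is unbounded for every $\alpha$, and there is $f\in C^\alpha$ whose posterior draws are almost surely unbounded. So neither \eqref{eq:RB} nor any other rate holds on all grids.
\end{remark}

\subsection{Rates on the Chebyshev grid}

Let $m=n-2$. The \emph{Chebyshev grid} has on each axis the $n$ nodes
\[
\pm1\qquad\text{and}\qquad\cos\vartheta_l,\quad\vartheta_l=\frac{(2l-1)\pi}{2m},\quad l=1,\dots,m.
\]
These are the zeros of $(1-x^2)T_m(x)$, where $T_m(\cos\vartheta)=\cos m\vartheta$. The mesh $h$, that is, the largest gap between consecutive nodes, satisfies $2/(n-1)\le h\le\pi/(n-2)$.

We use three classical results on polynomials. The first follows from the theorem of \citet{Gopengauz}. For the others see \citet[Chapters 7 and 8]{DL}; the version of (P3) on the cube follows by approximating in one variable at a time.

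\begin{itemize}
\item[(P1)] If $u\in C^j[-1,1]$ and $m\geq4j+5$, there is a polynomial $p$ of degree at most $m$ with $p(\pm1)=u(\pm1)$ and
\[
|(u-p)^{(i)}(x)|\le C_j\bigl(\sqrt{1-x^2}/m\bigr)^{j-i}\sup|u^{(j)}|,\qquad 0\le i\le j.
\]
\item[(P2)] (Dzyadyk's inequality.) Let $\delta_n(x)=\sqrt{1-x^2}/n+1/n^2$, and let $s,j\geq0$ be integers. If $P$ has degree at most $n$ and $|P|\le\delta_n^s$ on $[-1,1]$, then $|P^{(j)}|\le C_{s,j}\,\delta_n^{s-j}$ there.
\item[(P3)] (Jackson's theorem.) If $v\in C^\gamma(\X)$ with $\gamma\geq0$, there is a polynomial $p$ of degree at most $n$ in each variable with $\|v-p\|_0\le C_{\gamma,d}\,n^{-\gamma}\|v\|_\gamma$.
\end{itemize}

Adding the endpoints to control derivatives of Lagrange interpolants is a known technique; see \citet{Mastroianni}. We prove the case that we need.

\begin{lemma}\label{lem:cheb}
On the Chebyshev grid, $\mathcal E_{r,\alpha}(L)\le Cn^{r-\alpha}\log^dn$ for $r\le\min(2,\alpha)$ and $n\geq15$.
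\end{lemma}

\begin{proof}
We first show that, for $d=1$,
\begin{equation}\label{eq:onedim}
\sup|(Lu)^{(j)}|\le C\log n\,\sup|u^{(j)}|,\qquad j=0,1,2.
\end{equation}
Let $\sup|u^{(j)}|\le1$, take $p$ from (P1), and put $v=u-p$. Then $v(\pm1)=0$ and $|v(\cos\vartheta_l)|\le Cm^{-j}\sin^j\vartheta_l$. For $\vartheta\in[0,\pi]$, Lagrange's formula gives
\[
|Lv(\cos\vartheta)|\le Cm^{-j}\sum_{l=1}^m
\frac{|\cos m\vartheta|\,\sin^2\vartheta\,\sin^{j-1}\vartheta_l}{m\,|\cos\vartheta-\cos\vartheta_l|}.
\]
Since $|\cos\vartheta-\cos\vartheta_l|\geq|\vartheta-\vartheta_l|(\sin\vartheta+\sin\vartheta_l)/\pi$, the sum is at most $\pi\sum_la_lb_l$, where
\[
a_l=\frac{|\cos m\vartheta|}{m|\vartheta-\vartheta_l|},\qquad
b_l=\frac{\sin^2\vartheta\,\sin^{j-1}\vartheta_l}{\sin\vartheta+\sin\vartheta_l}.
\]
We have $a_l\le\min\{1,1/(m|\vartheta-\vartheta_l|)\}$, so $\sum_la_l\le C\log m$. For $j=1,2$ we have $b_l\le\sin^j\vartheta$. For $j=0$,
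\[
b_l\le\frac{\sin\vartheta}{\sin\vartheta_l}\le1+\frac{|\vartheta-\vartheta_l|}{\sin\vartheta_l},
\qquad\text{and}\qquad \sum_l\frac1{m\sin\vartheta_l}\le C\log m.
\]
In all three cases $|Lv|\le C\delta_n^j\log n$. By (P2), $|(Lv)^{(j)}|\le C\log n$. As $Lu=p+Lv$ and $|p^{(j)}|\le C$, this proves \eqref{eq:onedim}.

For continuous $w$ on $[-1,1]$, put $L^{[j]}w=(Lu)^{(j)}$, where $u$ is any function with $u^{(j)}=w$. The result does not depend on the choice of $u$. For $j\le2$, the operator $L^{[j]}$ reproduces polynomials of degree at most $n-3$, and its uniform norm is at most $C\log n$.

In dimension $d$, for $|\bj|\le r$, we have $\partial^{\bj}Lu=Q\,\partial^{\bj}u$, where $Q$ applies $L^{[j_i]}$ in the $i$-th variable for each $i$. The norm of $Q$ is at most $C\log^dn$, and $Q$ reproduces polynomials of degree at most $n-3$ in each variable. Applying (P3) to $\partial^{\bj}u$ gives
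\[
\|\partial^{\bj}(u-Lu)\|_0\le Cn^{|\bj|-\alpha}\log^dn\,\|u\|_\alpha.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:rates}
Let $f\in C^\alpha$, let $r\le\min(2,\alpha)$, and let $g_n$ be a posterior draw given the values of $f$ on the Chebyshev grid. Then almost surely, for all large $n$,
\begin{equation}\label{eq:main}
\|g_n-f\|_r\le C\,(1+\|f\|_\alpha)\,h^{\alpha-r}\log^d(1/h).
\end{equation}
If $\alpha$ is an integer, the left side is almost surely $o(h^{\alpha-r}\log^d(1/h))$. In particular, \eqref{eq:new} holds for every $f\in C^2$.
\end{theorem}

\begin{proof}
Theorem \ref{thm:compare} and Lemma \ref{lem:cheb} give
\[
\|f-S_nf\|_r\le C\|f\|_\alpha\,n^{r-\alpha}\log^dn,
\]
uniformly over $\Theta$. Lemma \ref{lem:entire}(ii) and $h\asymp1/n$ yield \eqref{eq:main}.

If $\alpha$ is an integer and $\epsilon>0$, choose a polynomial $p$ with $\|f-p\|_\alpha\le\epsilon$. Apply the last display to $f-p$, and Lemma \ref{lem:entire}(i) to $p$. This gives
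\[
\|f-S_nf\|_r\le C\epsilon\,n^{r-\alpha}\log^dn+C|p|_{\D}2^{-n}.
\]
Since $\epsilon$ is arbitrary, the second claim follows.
\end{proof}

\subsection{Optimality of the rates among all grids}

The next proof adapts Fej\'er's proof of Faber's theorem on polynomial interpolation. A weight is inserted to keep the test function smooth at the endpoints.

\begin{theorem}\label{thm:lower}
There is $n_0$ such that, for every $n\geq n_0$ and every grid with $n$ nodes on each axis,
\[
\mathcal E_{r,\alpha}(S)\geq C^{-1}n^{r-\alpha}\log^dn.
\]
Consequently, for fixed $\bLambda$, any deterministic sequence of such grids and any positive $\epsilon_n\to0$, there is $f\in C^\alpha$ such that almost surely
\[
\limsup_{n\to\infty}\frac{\|g_n-f\|_r}{\epsilon_n\,n^{r-\alpha}\log^dn}=\infty.
\]
\end{theorem}

\begin{proof}
Consider first a single axis. Let $q=\lfloor\alpha\rfloor+1$ and $w(x)=(1-x^2)^q$. Let $\bar w>0$ be the mean of $w(\cos\vartheta)$ over a period. Fix $j\in\{0,r\}$ and put $\zeta=j\pi/2$. For $s\in[0,2\pi]$ define
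\[
P_s=\sum_{2q<l\le n/2}\frac{\cos\{(n-l)s+\zeta\}\,T_{n-l}-\cos\{(n+l)s+\zeta\}\,T_{n+l}}{l}.
\]
The product formulas for cosines give
\[
P_s(\cos\vartheta)=\sum_{\pm}\sin\{n(s\pm\vartheta)+\zeta\}\sum_{2q<l\le n/2}\frac{\sin l(s\pm\vartheta)}l.
\]
The partial sums of $\sum_ll^{-1}\sin l\vartheta$ are uniformly bounded, so $|P_s|\le C$. By (P2), $|P_s^{(i)}(x)|\le Cn^i(1-x^2)^{-i/2}$ for $i\le q$. Also $|w^{(i)}(x)|\le C(1-x^2)^{q-i}$. Leibniz's rule therefore gives
\begin{equation}\label{eq:test}
\sup|(wP_s)^{(i)}|\le Cn^i,\qquad 0\le i\le q.
\end{equation}

Put $F_s(\vartheta)=L(wP_s)(\cos\vartheta)$, and average $F_s^{(j)}(s)$ over $s$, the derivative being taken in $\vartheta$. The terms with $T_{n+l}$ contribute zero, because $L(wT_{n+l})(\cos\vartheta)$ is a trigonometric polynomial of degree less than $n$.

The polynomials $wT_{n-l}$ have degree less than $n$, so $L$ leaves them unchanged. The component of frequency $n-l$ in $w(\cos\vartheta)\cos(n-l)\vartheta$ is $\bar w\cos(n-l)\vartheta$, since $n-l>q$. Hence, for large $n$,
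\[
\frac1{2\pi}\int_0^{2\pi}F_s^{(j)}(s)\,ds
=\frac{\bar w}2\sum_{2q<l\le n/2}\frac{(n-l)^j}{l}\geq C^{-1}n^j\log n.
\]
By the chain rule, $|F_s^{(j)}|\le C\|L(wP_s)\|_j$. So for some $s$, the function $v=wP_s$ satisfies \eqref{eq:test} and $\|Lv\|_j\geq C^{-1}n^j\log n$.

Choose such a function $v_i$ on each axis, with $j=r$ on the first axis and $j=0$ on the others. Let $u(\bx)=\prod_iv_i(x_i)$. By \eqref{eq:test}, $\|u\|_i\le Cn^i$ for all integers $i\le q$, and hence $\|u\|_\alpha\le Cn^\alpha$. On the other hand,
\[
\|u-Lu\|_r\geq C^{-1}n^r\log^dn-Cn^r.
\]
This proves the lower bound for $L$, and Theorem \ref{thm:compare} transfers it to $S$.

For the last claim we may enlarge $\epsilon_n$ so that $\epsilon_n\geq1/n$. The uniform boundedness principle then provides $f$ for which the claim holds with $S_nf$ in place of $g_n$. Lemma \ref{lem:entire}(ii) completes the proof.
\end{proof}

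\subsection{Necessity of a restriction on the hyperparameters}

RB use the conjugate priors $\bbeta\mid\sigma\sim N(\bbeta_*,\sigma^2\boldsymbol\Sigma_0)$ and $\sigma^{-2}\sim\mathrm{Gamma}(a,b)$. Theorem \ref{thm:rates} applies to these priors once they are truncated to $\Theta$. Without truncation the conclusion fails, however the nodes are placed.

\begin{theorem}\label{thm:conjugate}
Let $d\geq2$, fix $\bLambda$, and use the untruncated conjugate priors. Let $f(\bx)=\prod_i(2-x_i)^{-1}$. For every deterministic sequence of grids with $n$ nodes on each axis, $\|g_n\|_0\to\infty$ almost surely.
\end{theorem}

\begin{proof}
Here $C$ may depend on $\bLambda$ and the priors. Let $y$ be the data vector minus its prior mean, and let $\sigma^2K$ be its prior covariance given $\sigma$. Put $R_n=y^TK^{-1}y$. The posterior of $\sigma^{-2}$ is $\mathrm{Gamma}(a+n^d/2,\,b+R_n/2)$. By Markov's inequality, $\sigma_n^2\geq R_n/n^{d+2}$ with probability at least $1-Cn^{-2}$. (RB print the shape parameter as $a+d/2$. The same bound holds for that value.)

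Let $\Delta$ be the mixed divided difference over the whole grid, of order $n-1$ in each variable. For $n\geq3$ it annihilates affine functions. The Cauchy--Schwarz inequality gives
\[
R_n\geq(\Delta f)^2/\operatorname{Var}(\Delta G).
\]
Now $\Delta f=\prod_i\omega_i(2)^{-1}\geq3^{-dn}$. By the Hermite--Genocchi formula, $\Delta G$ is an average of values of $\partial_1^{n-1}\cdots\partial_d^{n-1}G/\{(n-1)!\}^d$. Therefore
\[
\operatorname{Var}(\Delta G)\le\prod_{i=1}^d\frac{(2n-3)!!}{\lambda_i^{n-1}\{(n-1)!\}^2}\le\frac{C^n}{(n!)^d},
\qquad\text{so}\qquad R_n\geq C^{-n}(n!)^d.
\]

Next, $u(\bx)=\omega_1(x_1)\exp(-\bx^T\bLambda^{-1}\bx/2)$ vanishes on the grid. The absolute values of the coefficients of $\omega_1$ sum to at most $2^n$. Hence $u=\sum u_{\bj}e_{\bj}$ with $\sum u_{\bj}^2\le C^nn!$. Since $\omega_1$ is monic, $\max_{[-1,1]}|\omega_1|\geq2^{1-n}$, and so $|u(\bx_n)|\geq C^{-n}$ at some $\bx_n\in\X$. As $Su=0$, the Cauchy--Schwarz inequality gives
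\[
\operatorname{Var}\{(G-SG)(\bx_n)\}=\sum_{\bj}(e_{\bj}-Se_{\bj})(\bx_n)^2
\geq\frac{u(\bx_n)^2}{\sum u_{\bj}^2}\geq\frac{C^{-n}}{n!}.
\]
By \eqref{eq:draw}, $g_n(\bx_n)$ is Gaussian given the hyperparameters. With probability at least $1-Cn^{-2}$, its conditional variance is at least $C^{-n}(n!)^{d-1}$. Thus $\sum_n\mathbb P(|g_n(\bx_n)|\le n)<\infty$, and the Borel--Cantelli lemma applies.
\end{proof}

\section{Optimization with the posterior derivative process}\label{sec:opt}

Let $\Z(u)=\{\bx\in\X:\nabla u(\bx)=\mathbf 0\}$. A stationary point is \emph{nondegenerate} if the Hessian there is invertible. We call $f\in C^2$ a \emph{Morse function} if $\Z(f)$ is nonempty and consists of nondegenerate interior points. In that case $\Z(f)$ is finite. In this section constants may also depend on $f$. We begin with a standard perturbation lemma.

\begin{lemma}\label{lem:stable}
Let $\bx^*$ be a nondegenerate interior stationary point of $f\in C^2$. There are a closed ball $U$ about $\bx^*$ and $\epsilon>0$ such that the following hold.
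\begin{itemize}
\item[(i)] If $\|u-f\|_1\le\epsilon$, then $u$ has a stationary point within $C\|u-f\|_1$ of $\bx^*$.
\item[(ii)] If $\|u-f\|_2\le\epsilon$, then $u$ has exactly one stationary point $\bx_u$ in $U$, and $|\bx_u-\bx^*|\le C|\nabla u(\bx^*)|$. The matrix $\nabla^2u(\bx_u)$ has the signature of $\nabla^2f(\bx^*)$, and $|\det\nabla^2u(\bx_u)|\geq C^{-1}$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $A=\nabla^2f(\bx^*)$ and $\Psi_u(\bx)=\bx-A^{-1}\nabla u(\bx)$. Choose $U$ so small that $\Psi_f$ is $\frac14$-Lipschitz on $U$. In case (i), $\Psi_u$ maps the ball of radius $C\|u-f\|_1$ about $\bx^*$ into itself, and Brouwer's theorem gives a fixed point. In case (ii), $\Psi_u$ is a $\frac12$-Lipschitz map of $U$ into itself. Its unique fixed point lies within $2|A^{-1}\nabla u(\bx^*)|$ of $\bx^*$. The claims about the Hessian hold when $U$ and $\epsilon$ are small enough.
\end{proof}

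\subsection{Location and number of the local minima}

\begin{theorem}\label{thm:number}
Let $f\in C^\alpha$, $\alpha\geq2$, be a Morse function, and use the Chebyshev grids. Almost surely, the Hausdorff distance between $\Z(g_n)$ and $\Z(f)$ is $O(h^{\alpha-1}\log^d(1/h))$.

If $\alpha>2$, then almost surely, for all large $n$, $g_n$ and $f$ have the same number of stationary points of each signature. In particular, they have the same number of interior local minima.
\end{theorem}

\begin{proof}
Since $f$ is a Morse function, $|\nabla f(\bx)|\geq C^{-1}\operatorname{dist}(\bx,\Z(f))$ on $\X$. Hence every point of $\Z(g_n)$ lies within $C\|g_n-f\|_1$ of $\Z(f)$. Lemma \ref{lem:stable}(i) gives the converse, and Theorem \ref{thm:rates} gives the rate. If $\alpha>2$, Theorem \ref{thm:rates} also gives $\|g_n-f\|_2\to0$, and Lemma \ref{lem:stable}(ii) applies.
\end{proof}

\subsection{An algorithm that needs no infill condition}

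The algorithm of RB adds points near the current estimates of the optima, while its proof of convergence assumes a design that fills the domain. It also uses the true gradient and Hessian, and RB propose a version without them as future work. The following procedure keeps their idea of adding posterior stationary points to the data. It uses only values of $f$, and it completes the design to a grid at each stage.

\begin{algo}\label{algo}
Start from any grid $\bX_1$. For $k=1,2,\dots$, do the following.
\begin{itemize}
\item[(1)] Draw $g_k$ from the posterior given the values of $f$ on $\bX_k$.
\item[(2)] Report $M_k=\{\bx\in\Z(g_k):|\det\nabla^2g_k(\bx)|\geq1/k\}$, with each point labelled by the signature of $\nabla^2g_k$. This set is compact and discrete, hence finite.
\item[(3)] For each $\bx\in M_k$ and each $i$, add to the $i$-th axis one new node within $\exp(-2^k)$ of $x_i$. If $M_k$ is empty, add an arbitrary new node to each axis. Call the resulting grid $\bX_{k+1}$.
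\end{itemize}
\end{algo}

The tolerance in step (3) serves only to keep the nodes distinct. Let $\phi=(1+\sqrt5)/2$.

\begin{theorem}\label{thm:algo}
Let $f$ be the restriction of an entire function, and run Algorithm \ref{algo}. Almost surely $\|g_k-f\|_2\to0$, and the following hold.
\begin{itemize}
\item[(i)] For every nondegenerate interior stationary point $\bx^*$ of $f$ there is a random $\gamma>0$ such that, for all large $k$, $M_k$ contains a correctly labelled point $\bx_k$ with
\[
|\bx_k-\bx^*|\le\exp(-\gamma\phi^k).
\]
\item[(ii)] If $f$ is a Morse function, then for all large $k$ the set $M_k$ contains no other points, and $\bX_k$ has $O(k^d)$ elements.
\end{itemize}
\end{theorem}

\begin{proof}
At stage $k$ each axis has $n_i\geq k$ nodes. By \eqref{eq:draw}, $g_k-f=(I-S_k)u_k$, where $u_k=\mu_k+\sigma_kG_k-f$ is entire. By Lemma \ref{lem:entire}, almost surely $|u_k|_{\D}\le2k^2$ and $\|g_k-f\|_2\le Ck^22^{-k}$ for all large $k$. We work on this event.

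For large $k$, Lemma \ref{lem:stable}(ii) provides a correctly labelled point $\bx_k\in M_k$ near $\bx^*$. Since $\nabla f(\bx^*)=\mathbf 0$, inequality \eqref{eq:entire} gives
\begin{equation}\label{eq:rec}
|\bx_k-\bx^*|\le C|\nabla g_k(\bx^*)|
\le Ck^2\sum_{i=1}^d6^{-n_i}\bigl\{|\omega_i(x_i^*)|+|\omega_i'(x_i^*)|\bigr\}.
\end{equation}
Let $k_0$ be large, and put $\gamma=\phi^{-k_0-1}$. We show by induction that
\begin{equation}\label{eq:ind}
|\bx_k-\bx^*|+\exp(-2^k)\le\exp(-\gamma\phi^k),\qquad k\geq k_0.
\end{equation}
Suppose that this holds at all stages $j$ with $k_0\le j<k$. Each such stage has added to the $i$-th axis its own node within $\exp(-\gamma\phi^j)$ of $x_i^*$.

The braces in \eqref{eq:rec} are bounded by a sum of $n_i+1$ products of distances from $x_i^*$ to the nodes. Each product omits at most one node, and every distance is at most $2$. Since $\phi^2=\phi+1$,
\[
\sum_{j=k_0}^{k-2}\phi^j\geq\phi^k-\phi^{k_0+1},
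\]
where an empty sum is zero. Each product is therefore at most $2^{n_i}\exp(1-\gamma\phi^k)$. As $(n_i+1)3^{-n_i}\le C2^{-k}$, we obtain
\[
|\bx_k-\bx^*|\le Ck^22^{-k}\exp(-\gamma\phi^k),
\]
with $C$ independent of $k_0$. If $k_0$ is large enough, both terms on the left of \eqref{eq:ind} are at most half of the right side. This proves (i).

If $f$ is a Morse function, $|\nabla f|$ is bounded away from zero outside the balls of Lemma \ref{lem:stable}. For large $k$, $g_k$ then has no further stationary points. Each stage thus adds a bounded number of nodes, which proves (ii).
\end{proof}

\begin{remark}
The golden ratio is the classical limiting order of univariate minimization by polynomial interpolation of function values \citep{Tamir}. For a Morse function, Theorem \ref{thm:algo} gives the error $\exp(-e^{\gamma'N^{1/d}})$ after $N$ evaluations, for some $\gamma'>0$, at all stationary points at once. For comparison, \citet{FSZ} obtain the regret $\exp\{-\gamma' N/(\log N)^{d/4}\}$ at the global optimum of a draw from the prior. \citet{WZWN} obtain polynomial worst-case rates for Thompson sampling over a ball of a Mat\'ern Hilbert space. The function classes differ from ours. Completing the grid is costly, and we do not claim that our rate per evaluation is optimal.
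\end{remark}

\section{Summary and conclusion}\label{sec:end}

On any product grid, interpolation with the squared exponential correlation is polynomial interpolation with a uniformly smooth multiplier. This identifies the grids on which the posterior process and its derivatives converge. It also replaces the exponents $3/2$ and $1/2$ of RB by $2$ and $1$, up to a factor $\log^d(1/h)$ that no grid of the same size removes. A single prior attains the corresponding rate for every degree of smoothness, although its sample paths are entire.

The results concern product grids and exact arithmetic, and the constants that we obtain grow exponentially in $1/\lambda_0$. Two questions remain. One is whether a remainder formula like \eqref{eq:remainder} exists for scattered designs in dimension $d\geq2$. The other is what happens when the length scales are estimated without a lower bound.

\end{document}
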